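# Epsilon Voting with Full Utility Reports: A Private Random Dictatorship Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—In epsilon voting, $n$ users select one of $k$ privacy parameters through a mechanism that must itself be truthful and differentially private. For $k\ge3$ and unrestricted preferences, Kohli and Laskowski showed that an anonymous, non-constant mechanism of this kind is a randomized dictatorship with phantoms, provided that users report only their favorite values. Richer reports admit many other mechanisms. We allow full utility reports, drop anonymity, and determine exactly how closely a mechanism can follow a unanimous electorate. For $k\ge 3$, unrestricted preferences, and $\epsilon_C$ differential privacy, some value is missed with probability at least $(k-1)/(k+n(e^{\epsilon_C}-1))$, whatever the users report. Up to the treatment of tied favorites, exactly one mechanism attains this bound: the randomized dictatorship with the fewest phantoms. A weighted version holds when the privacy level depends on the outcome. For single-peaked preferences, the best probability that can be guaranteed to every unanimous favorite is $(1+o(1))\min\{1,n(e^{\epsilon_C}-1)/k\}$, as $n\to\infty$ with $\epsilon_C$ fixed and uniformly in $k$.**

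## I. Introduction

The protection that a differentially private system offers depends on a parameter $\epsilon$, and the people whose data it holds rarely have a say in that parameter. Kohli and Laskowski [1] proposed to let them vote. A *chooser* collects the votes and draws one of $k$ candidate values. It should be *truthful*, so that nobody gains by lying. It should also be *private*, since a vote for strong protection is itself sensitive information.

Their main theorem concerns anonymous choosers to which each user submits one candidate. If $k\geq3$ and preferences are unrestricted, a truthful, private, non-constant chooser of this kind must add some *phantom* votes to each candidate and then draw a single vote at random. Such a chooser is slow to respond. When all $n$ users agree, it still overrules them with probability of order $1/n$. A private chooser that ignores incentives makes this probability exponentially small.

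One might blame the form of the votes. The revelation principle permits a designer to consider only truthful mechanisms, but these mechanisms ask for entire utility functions. Asking only for a favorite is a real restriction. For example, a noisy majority vote between two random candidates is truthful, private, and anonymous, and it is not a randomized dictatorship with phantoms. Other truthful choosers respond to the intensity of preferences. Social choice theory usually eliminates these possibilities by requiring a unanimous favorite to win with certainty, which privacy forbids.

This leads to the question we study.

> *If users may report anything they like, how closely can a truthful and private chooser follow a consensus, and which choosers do this best?*

For unrestricted preferences, Theorem 1 gives an exact answer for every $n\ge1$, every $k\ge3$, and every privacy level. It bounds a weighted average of the probabilities with which the candidates can be made to win. Apart from profiles with tied favorites, the bound has a unique optimizer, which is the randomized dictatorship with the smallest admissible phantoms. Anonymity and dependence on favorites alone, both assumed in [1], thus follow from optimality. The theorem also contains the characterization in [1] as a special case.

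For single-peaked preferences, Theorem 2 gives an asymptotically exact answer, again with arbitrary reports. A consensus can be followed with exponentially small error, but the required number of users grows linearly with $k$. Without truthfulness, logarithmic growth suffices.

Section II reviews earlier work. Sections III and IV set up the model and state the lemmas on truthfulness that we need. Sections V and VI treat the two preference domains, and Section VII discusses the results. The longer arguments are in the appendices.

## II. Related Work

Three lines of research bear on our question.

### A. Truthful and Private Mechanisms

Differential privacy is due to Dwork et al. [2]. McSherry and Talwar [3] observed that it implies approximate truthfulness, and introduced the exponential mechanism. Exact truthfulness was studied by Nissim et al. [4], Xiao [5], and Chen et al. [6]. Chen et al. locate a facility truthfully and privately by taking the median of a histogram with noise added to each count. Our construction in Section VI is a variation on theirs, with fixed phantoms and one noisy rank. The main addition in that section is a matching bound for all truthful mechanisms.

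Li et al. [7], [8] study tradeoffs between privacy and voting axioms, and Fish et al. [9] study welfare and fairness in private facility location. Hillebrand et al. [10] show that, without an incentive constraint, a margin of order $\log(k/\tau)/\epsilon_C$ is necessary and sufficient to announce the winner of many voting rules with $\epsilon_C$ differential privacy and failure probability $\tau$. Our bounds show what changes when exact truthfulness is imposed.

### B. Choosing Epsilon

The parameter can be calibrated to an adversary's inferences [11] or to the cost of compensating participants [12]. The work closest to ours is that of Kohli and Laskowski [1]. We take from it the voting problem, the outcome-dependent privacy definition, and the randomized dictatorship with phantoms, including the minimal size of the phantoms. For single-peaked preferences, they characterize truthful anonymous choosers as generalized randomized medians and express privacy by linear inequalities. All of their characterizations assume that a vote is a single candidate.

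### C. Social Choice Theory

Gibbard [13], [14] described the truthful randomized rules with ordinal reports, and those with finitely many strategies. Hylland [15] proved that with cardinal reports and at least three candidates, truthfulness and unanimity force a random dictatorship; see [16], [17] for published proofs. We use his theorem to identify our optimizer, but not to prove our bounds. Brandt et al. [18] give a quantitative random dictatorship theorem for ordinal rules without a privacy constraint. In the absence of unanimity, truthful cardinal rules form a much larger class [19], and they can outperform all truthful ordinal rules in welfare [20]. For single-peaked preferences, phantom medians go back to Moulin [21] and their randomized versions to Ehlers et al. [22].

Our technical starting point is that certain changes of report by different users have additive effects. For finite sets of reports this idea appears in [14] and [1]. To handle a continuum of reports we use Myerson's envelope formula [23], in a manner resembling Hagerty and Rogerson's analysis of bilateral trade [24]. We prove the statements of this kind that we need.

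## III. $\epsilon$ Voting Framework

### A. Voting Process

The ballot is a set $B=\{\epsilon_1<\dots<\epsilon_k\}$ of positive numbers, and $\Delta(B)$ is the set of lotteries over it. We write $\mathbf 1_L$ for the indicator vector of $L\subseteq B$, and $\mathbf 1_z$ when $L=\{z\}$.

Each user $i\in[n]$ reports a utility vector $v_i$ from a domain $\mathcal U\subseteq\mathbb R^B$. A *chooser* is any map $g:\mathcal U^n\to\Delta(B)$. We assume neither continuity nor measurability.

The *favorite* $\operatorname{fav}(u)$ is the smallest candidate that maximizes $u$. Let $n_z(v)$ count the reports with favorite $z$. A profile is *tie-free* if each report has a unique maximizer. The choosers of [1] are those that depend only on the favorites.

### B. Privacy and Anonymity

**Definition 1** ([1]). *Fix $\lambda\in(0,1)$. A chooser is $(\lambda,B)$ differentially private if*
$$g(v')_z\le e^{\lambda z}g(v)_z$$
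*for every $z\in B$ and all profiles $v,v'$ that differ in one report.*

We call such a chooser *private*, and set
$$\phi_z=\frac1{e^{\lambda z}-1},\qquad \Phi=\sum_{z\in B}\phi_z,\qquad \phi_{\max}=\max_z\phi_z .$$
Privacy says that one user can raise $g(v)_z$ by at most $g(v)_z/\phi_z$. Our proofs work for any positive numbers $\phi_z$. They therefore cover ordinary $\epsilon_C$ differential privacy, in which every $\phi_z$ equals $1/(e^{\epsilon_C}-1)$.

A chooser is *anonymous* if permuting the reports never changes its lottery. None of our bounds assumes this.

### C. Example Chooser Mechanisms

**Example 1.** A *weighted randomized dictatorship with phantoms* has the form
$$g(v)=b+\sum_{i=1}^n w_i\mathbf 1_{\operatorname{fav}(v_i)},\tag{1}$$
where the $b_z$ and $w_i$ are nonnegative and together sum to one. The *minimal* randomized dictatorship with phantoms is
$$g^*(v)_z=\frac{n_z(v)+\phi_z}{n+\Phi}.$$

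**Example 2.** Draw candidates $x<y$ uniformly, and let $j$ count the users who strictly prefer $x$ to $y$. Return $x$ with probability $1/(1+e^{-\lambda\epsilon_1(j-n/2)})$, and otherwise return $y$. One report changes either probability by a factor of at most $e^{\lambda\epsilon_1}$, and lying never helps a user's preferred member of the pair. For $k\ge3$, this chooser is not of the form (1). Replacing $x$ and $y$ by randomly drawn lotteries gives choosers that use cardinal information.

**Example 3.** Let $m=1+\phi_{\max}$ and $\eta\in(0,1)$. Put
$$\ell_z=\frac{\phi_z}{1-\eta},\qquad C=\sum_z\ell_z,\qquad \gamma=\frac\eta m,\qquad R_z(v)=\sum_{x\le z}\big(n_x(v)+\ell_x\big).$$
The *median with phantoms* draws $N$ with density $\frac\gamma2e^{-\gamma|t-(n+C)/2|}$. It returns the smallest $z$ with $R_z(v)\ge N$, or $\epsilon_k$ if there is none.

## IV. User Model and Truthfulness

Users maximize the expected utility of the selected candidate.

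**Definition 2.** *A chooser is truthful if $u\cdot g(u,v_{-i})\ge u\cdot g(u',v_{-i})$ for every user $i$, all $u,u'\in\mathcal U$, and all reports $v_{-i}$ of the others.*

This covers every message format in which users have dominant strategies. Composing such a mechanism with those strategies gives a truthful chooser and preserves privacy.

**Definition 3.** *The reach and the floor of a candidate $z$ are $\rho_z=\sup_v g(v)_z$ and $b_z=\inf_v g(v)_z$.*

An upper bound on $\rho_z$ limits the probability of $z$ at every profile, including the unanimous ones. Our constructions meet their guarantees at every tie-free profile with a common favorite.

We first record the standard fact that users with a common report behave like one truthful user (compare [20]).

**Lemma 1.** *Let $g$ be truthful, and fix the reports outside a set $S$ of users. Among all reports of $S$, the quantity $u\cdot g$ is largest when every member reports $u$. In particular, $\rho_z=g(\mathbf 1_z,\dots,\mathbf 1_z)_z$ and $b_z=g(-\mathbf 1_z,\dots,-\mathbf 1_z)_z$ whenever these reports belong to $\mathcal U$.*

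*Proof.* Replace the reports of $S$ by $u$ one at a time. No replacement decreases $u\cdot g$. □

The next lemma concerns a single candidate. Fix $z\in B$ and $L\subseteq B\setminus\{z\}$, and let
$$u_t=\mathbf 1_L+t\mathbf 1_z\qquad(t\in\mathbb R).$$
For $r\in(0,1)$, we encode four possible reports of user $i$ by two bits.

| Report | $-\mathbf 1_z$ | $u_r$ | $-u_r$ | $\mathbf 1_z$ |
|---|---|---|---|---|
| $(\alpha_i,\beta_i)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |

For $S\subseteq[n]$, let $g_S(u)$ be the lottery when $S$ reports $u$ and everyone else reports $-u$. Put $f_S(u)=u\cdot g_S(u)$.

**Lemma 2.** *Let $g$ be truthful on $\mathcal U=\mathbb R^B$.*

*(i) For every $S\subseteq[n]$, we have $\int_0^1 g_S(u_r)_z\,dr=f_S(u_1)-f_S(u_0)$.*

*(ii) For almost every $r\in(0,1)$ and all users $i\ne j$, on profiles made of the four reports above, the change in $g_z$ caused by flipping $\beta_j$ does not depend on $\alpha_i$.*

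*If $\mathcal U$ is only assumed to contain $\mathbf 1_z$, all $u_t$ with $t\ge0$, and all $-u_t$ with $t\le1$, both statements remain true, with the report $(0,0)$ excluded from (ii).*

The proof is in Appendix A.

## V. Mechanisms Over the Unrestricted Domain

In this section $\mathcal U=\mathbb R^B$. Part (a) of the following theorem is our main result.

**Theorem 1.** *Suppose $k\ge3$, and let $g$ be truthful and $(\lambda,B)$ differentially private over the unrestricted domain.*

*(a) The reaches of $g$ satisfy*
$$\frac1k\sum_{z\in B}\frac{n+k\phi_z}{n+\phi_z}\,\rho_z\le1.\tag{2}$$
*Equality holds if and only if $g=g^*$ at every tie-free profile.*

*(b) The lottery $g(u,\dots,u)$ depends only on $\operatorname{fav}(u)$, for $u$ with a unique maximizer, if and only if $g$ has the form (1) at every tie-free profile, with $b_z\ge\phi_z\max_iw_i$ for all $z$.*

*Moreover, every chooser (1) satisfying these last inequalities, including $g^*$, is truthful and private.*

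*Proof.* ($\Longleftarrow$) In (1), user $i$ controls a mass $w_i$ and does best to place it on her favorite. She can raise the probability of $z$ by at most $w_i\le b_z/\phi_z\le g(v)_z/\phi_z$. This proves the last assertion. The form (1) plainly has the property in (b).

If $g=g^*$ at tie-free profiles, Lemma 1 gives $\rho_z=(n+\phi_z)/(n+\Phi)$. The left side of (2) is then
$$\frac1k\sum_z\frac{n+k\phi_z}{n+\Phi}=1.$$

($\Longrightarrow$) Appendix B proves inequality (2) and both forward implications. □

Part (b) is a short consequence of Hylland's theorem, and it recovers Theorem 1 of [1]. A chooser that sees only favorites satisfies its hypothesis. Anonymity makes all weights equal to some $w$, and $w>0$ if the chooser is not constant. Candidate $z$ then has $b_z/w\ge\phi_z$ phantom votes.

Part (a) needs no such hypothesis. It shows that any truthful private chooser that differs from $g^*$ at even one tie-free profile gives some candidate a strictly smaller reach than $g^*$ does.

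The bound is simplest when the privacy level does not depend on the outcome. It also extends to $(\epsilon_C,\delta)$ differential privacy, which allows an additive error $\delta$ in the privacy inequality for each set of candidates.

**Corollary 1.** *Suppose $k\ge3$, $\epsilon_C>0$, and $0\le\delta\le1/n$. Among truthful, $(\epsilon_C,\delta)$ differentially private choosers over the unrestricted domain,*
$$\min_g\ \max_{z\in B}\,(1-\rho_z)=\frac{(k-1)(1-n\delta)}{k+n(e^{\epsilon_C}-1)}.$$
*For $\delta=0$, every minimizer agrees at all tie-free profiles with $g^*$, taken with $\phi_z=1/(e^{\epsilon_C}-1)$.*

*Proof.* Let $\phi=1/(e^{\epsilon_C}-1)$. Inequality (11) in Appendix B shows that the average of the $1-\rho_z$ is at least the stated value.

To attain it, use (1) with $w_i=w=(1+k\phi\delta)/(n+k\phi)$ and $b_z=\phi(w-\delta)\ge0$. A change of report raises at most one coordinate, by $w=b_z/\phi+\delta$, so the chooser is $(\epsilon_C,\delta)$ differentially private. It has $1-\rho_z=(k-1)b_z$, which is the stated value. Uniqueness follows from Theorem 1(a). □

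For $\delta=0$, a truthful chooser can therefore follow every consensus with failure probability at most $\tau$ if and only if
$$n\ge\frac{(k-1)/\tau-k}{e^{\epsilon_C}-1}.$$
The exponential mechanism applied to the counts $n_z$ needs only $n\ge2\ln(k/\tau)/\epsilon_C$. The condition $k\ge3$ is necessary, since for $k=2$ the failure probability in Example 2 is exponentially small in $n$.

## VI. Mechanisms Over Single-Peaked Preferences

We now restrict the preferences, while still allowing users to report them in full.

**Definition 4.** *A vector $u$ is single-peaked if, for some $a\in B$, it is nondecreasing on $\{x\le a\}$ and nonincreasing on $\{x\ge a\}$.*

As in [1], ties are allowed. Recall that $m=1+\phi_{\max}$.

**Theorem 2.** *Suppose $k\ge2$, and let $\mathcal U$ consist of all single-peaked vectors.*

*(a) Every truthful private chooser satisfies*
$$\sum_{z\in B}\phi_z\rho_z\le n+\phi_{\max}.$$

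*(b) If $n>\Phi$, the median with phantoms with $\eta=1-\sqrt{\Phi/n}$ is truthful, private, and anonymous. It returns a common favorite with probability at least*
$$1-\exp\Big(-\frac{(\sqrt n-\sqrt\Phi)^2}{2m}\Big).$$

*(c) As $n/m\to\infty$, the supremum of $\min_z\rho_z$ over truthful private choosers is $(1+o(1))\min\{1,n/\Phi\}$, uniformly in the ballot and the privacy levels.*

*Proof.* Part (a) is proved in Appendix C.

For (b), anonymity is immediate. To check truthfulness, fix $N$ and a user with favorite $a$, and let $z$ be the truthful outcome. If $z<a$, she cannot decrease $R_z$, so a lie leaves the outcome at or below $z$. If $z>a$, she cannot increase $R_y$ for the candidate $y$ just below $z$, so a lie leaves the outcome at or above $z$. Neither helps her.

For privacy, observe that $z$ is returned when $N$ lies in an interval $I_z$ of length at least $\ell_z$, which may be unbounded. One change of report moves all the $R_x$ weakly in the same direction, each by at most one. So $I_z$ gains at most a unit interval next to one endpoint. The logarithm of the density of $N$ is $\gamma$-Lipschitz. Comparing with the density at that endpoint, the probability gained, divided by the old probability, is at most
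$$\frac{e^\gamma-1}{1-e^{-\gamma\ell_z}}\le\frac{\gamma}{1-\gamma}\cdot\frac{1+\gamma\ell_z}{\gamma\ell_z}=\frac{1-\eta+\gamma\phi_z}{(1-\gamma)\phi_z}\le\frac1{\phi_z}.$$
The last inequality uses $\gamma(1+\phi_z)\le\eta$.

If all users favor $z$, then $I_z\supseteq(C,n]$, where $C=\sqrt{n\Phi}$. The failure probability is at most $e^{-\gamma(n-C)/2}$, which is the claimed bound.

For (c), part (a) gives $\min_z\rho_z\le\min\{1,(n+m)/\Phi\}$. For the other direction, we run the median on a random part of the ballot. Let
$$\xi=(m/n)^{1/3},\qquad H=\min\{\Phi,\,(1-\xi)^2n-m\}.$$
For large $n/m$ we have $H\ge\phi_{\max}$. Divide a circle of length $\Phi$ into arcs of lengths $\phi_z$, and draw a uniformly random half-open window of length $H$. Let $T$ consist of the candidates whose arcs start in the window. Then $T$ is nonempty, each candidate belongs to it with probability $H/\Phi$, and
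$$\sum_{z\in T}\phi_z\le H+\phi_{\max}\le(1-\xi)^2n.$$

Restrict the reports to $T$, where they remain single-peaked, and apply (b). If $T$ has one element, return it. A mixture of truthful private choosers is truthful and private. A common unique favorite wins with probability at least
$$\frac H\Phi\big(1-e^{-1/(2\xi)}\big)=(1-o(1))\min\{1,n/\Phi\}.\qquad\square$$

## VII. Discussion

The total phantom mass $\Phi$ governs both domains. For ordinary differential privacy with $k\ge3$ and $n$ much larger than $m$, the best probability of following every consensus is asymptotically $n/(n+\Phi)$ for unrestricted preferences, and $\min\{1,n/\Phi\}$ for single-peaked ones. No change in the format of the votes improves these values.

This has a consequence for the design of the ballot. Under $(\lambda,B)$ differential privacy, a small candidate $z$ contributes about $1/(\lambda z)$ to $\Phi$. Offering many strong privacy options therefore calls for a large electorate, even if preferences are single-peaked.

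Our results have limits. Theorem 1 identifies the optimal chooser and the choosers satisfying (b), but it does not list all truthful private choosers with full reports. Theorem 2 determines its optimum only asymptotically. Both use exact truthfulness, and they measure responsiveness to a consensus rather than welfare in a divided electorate. We leave open the exact single-peaked optimum for finite $n$.

## Appendix A: Proof of Lemma 2

Write $X=g_z$ and $Y=\mathbf 1_L\cdot g$. Both take values in $[0,1]$, and $u_t\cdot g=Y+tX$.

**Step 1: Describe the effect of varying one report.**

Let a set of users, possibly empty, report $\sigma u_t$, where $\sigma\in\{1,-1\}$. Fix all other reports. For $t<t'$, let $\Delta X$ and $\Delta Y$ be the changes from $t$ to $t'$. Lemma 1 gives
$$\sigma(\Delta Y+t\Delta X)\le0\le\sigma(\Delta Y+t'\Delta X).$$
Thus $\sigma X$ is nondecreasing in $t$, and $\Delta Y+t\Delta X$ lies between $0$ and $-(t'-t)\Delta X$. In particular,
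$$|\Delta Y+t\Delta X|\le(t'-t)|\Delta X|.\tag{3}$$
It also follows that the increment of $Y(t)+tX(t)$ lies between $(t'-t)X(t)$ and $(t'-t)X(t')$. Riemann sums give the envelope formula
$$\big[Y(t)+tX(t)\big]_{t=p}^{t=q}=\int_p^qX(t)\,dt.\tag{4}$$

Finally, compare a user's reports $\sigma u_t$ and $\operatorname{sgn}(\sigma t)\mathbf 1_z$, for $t\neq0$. The second maximizes $\operatorname{sgn}(\sigma t)X$, and the first maximizes $\operatorname{sgn}(\sigma t)X+\sigma Y/|t|$. Hence, whatever the others report,
$$\big|X(\sigma u_t)-X(\operatorname{sgn}(\sigma t)\mathbf 1_z)\big|\le1/|t|.\tag{5}$$

**Step 2: Show that moves over disjoint intervals have additive effects.**

Let two disjoint sets of users report $\sigma u_s$ and $\sigma'u_t$, with all other reports fixed. Suppose that $[s_0,s_1]$ and $[t_0,t_1]$ are at distance $\mu>0$. We claim that
$$X(s_1,t_1)-X(s_1,t_0)=X(s_0,t_1)-X(s_0,t_0).\tag{6}$$

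For a subinterval $[t,t+\eta]$ of $[t_0,t_1]$, define
$$A(s)=X(s,t+\eta)-X(s,t),\qquad W(s)=Y(s,t+\eta)-Y(s,t)+sA(s).$$
By (4), $W$ is absolutely continuous with $W'=A$ almost everywhere. By (3), $|W-(s-t)A|\le\eta|A|$. Therefore $Z(s)=W(s)/(s-t)$ satisfies $|Z-A|\le\eta|A|/\mu$ everywhere on $[s_0,s_1]$, and $|Z'|\le\eta|A|/\mu^2$ almost everywhere. It follows that
$$|A(s_1)-A(s_0)|\le\frac\eta\mu\big(|A(s_0)|+|A(s_1)|\big)+\frac\eta{\mu^2}\int_{s_0}^{s_1}|A(s)|\,ds.$$
Sum this over a partition of $[t_0,t_1]$ into intervals of length $\eta$. For each $s$, the values $|A(s)|$ sum to at most one, because $X$ is monotone in $t$. So the two sides of (6) differ by at most $2\eta/\mu+\eta(s_1-s_0)/\mu^2$. Let $\eta\to0$.

**Step 3: Show continuity at almost every common parameter.**

Let $P$ and $Q$ be disjoint sets of users. Each $i\in P$ reports $u_{t_i}$, each $i\in Q$ reports $-u_{t_i}$, and the remaining reports are fixed. We claim that $X$ is continuous at $(t_i)=(r,\dots,r)$ for almost every $r\in(0,1)$.

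Let $X(s,t)$ be the value when all of $P$ uses $s$ and all of $Q$ uses $t$. For $p\le q$, monotonicity shows that the oscillation of $X$ on $[p,q]^{P\cup Q}$ is
$$J(p,q)=X(q,p)-X(p,q).$$
We must show that $J^*(r)=\lim_{\eta\downarrow0}J(r-\eta,r+\eta)$ vanishes almost everywhere.

Put $V(r)=Y(r,r)+rX(r,r)$. Applying (4) along the path $(p,p)\to(q,p)\to(q,q)$ gives
$$V(q)-V(p)=\int_p^q\big[X(r,p)+X(q,r)-X(q,p)\big]\,dr.\tag{7}$$
The path through $(p,q)$ gives the same formula with integrand $X(p,r)+X(r,q)-X(p,q)$. Subtracting the two for $p=0$ and $q=1$ yields
$$\int_0^1\big[J(0,r)+J(r,1)-J(0,1)\big]\,dr=0.\tag{8}$$

For $0<p<q<1$, apply (6) to the rectangles $[q,1]\times[0,p]$ and $[0,p]\times[q,1]$. Together they give
$$J(p,q)=J(0,q)+J(p,1)-J(0,1).$$
The functions $J(0,\cdot)$ and $J(\cdot,1)$ are monotone, so they are continuous outside a countable set. Outside that set, the integrand of (8) equals $J^*(r)$. Since $J^*\ge0$, the claim follows.

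**Step 4: Deduce (i).**

Take $P=S$ and $Q=[n]\setminus S$, so that $V(r)=f_S(u_r)$. By (7), $V$ is Lipschitz. At each continuity point from Step 3, the same formula gives $V'(r)=X(r,r)=g_S(u_r)_z$. Integration proves (i).

**Step 5: Deduce (ii).**

There are finitely many ways to assign each user to $P$, to $Q$, or to one of the fixed reports $\pm\mathbf 1_z$. For almost every $r$, Step 3 holds for all of them. Fix such an $r$, two users $i\ne j$, and all bits other than $\alpha_i$ and $\beta_j$.

Let $i$ report $u_s$ if $\beta_i=0$ and $-u_s$ if $\beta_i=1$, with $s\in[-T,r-\eta]$. Let $j$ report $u_t$ if $\alpha_j=1$ and $-u_t$ if $\alpha_j=0$, with $t\in[r+\eta,T]$. Identity (6) holds on this rectangle.

Let $T\to\infty$ using (5), and then let $\eta\to0$ using Step 3. The four corner values converge to the values of $X$ at the four settings of $(\alpha_i,\beta_j)$. This proves (ii).

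When $(0,0)$ is excluded, we have $\beta_i=\alpha_j=1$. The whole argument then uses only $\mathbf 1_z$, the $u_t$ with $t\ge0$, and the $-u_t$ with $t\le1$. This proves the last assertion of the lemma. □

## Appendix B: Proof of the Bound and the ($\Longrightarrow$) Directions of Theorem 1

Define
$$\nu_z=\frac n{\phi_z},\qquad d_x=1-\rho_x-\sum_{z\ne x}b_z,\qquad d=\sum_{x\in B}d_x.$$
Each $d_x$ is nonnegative. It is the mass that the other candidates retain above their floors when $x$ attains its reach. We show that a reach can exceed the linear bound $(1+\nu_z)b_z$ only at the price of such mass, and that the price always exceeds the gain.

For the sake of Corollary 1, Steps 1–5 assume only that
$$g(v')_z\le(1+1/\phi_z)\,g(v)_z+\delta$$
for profiles that differ in one report, where $\delta\ge0$.

**Step 1: Reduce the inequality to anonymous choosers.**

Average $g$ over all permutations of the users. This preserves truthfulness and the privacy inequality. By Lemma 1, reaches and floors are attained at profiles of identical reports, so they are unchanged too. We may therefore assume in Steps 2–5 that $g$ is anonymous.

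**Step 2: Find the form of $g_z$ on the four reports.**

Fix $z$, $L$, and an $r$ for which Lemma 2(ii) holds. Write $g_z$ as a multilinear polynomial in the $2n$ bits. By that lemma, no monomial contains both $\alpha_i$ and $\beta_j$ with $i\ne j$. The only monomials involving both kinds of bit are therefore the products $\alpha_i\beta_i$. By anonymity,
$$g_z=b_z+F\Big(\sum_i\alpha_i\Big)+G\Big(\sum_i\beta_i\Big)+c\sum_i\alpha_i\beta_i$$
for a real number $c$ and functions with $F(0)=G(0)=0$. The constant term is $b_z$ by Lemma 1. Put
$$D=F(n)+G(n)=g(u_r,\dots,u_r)_z+g(-u_r,\dots,-u_r)_z-2b_z\ge0.$$
Setting all bits to one gives $\rho_z=b_z+D+nc$.

**Step 3: Use privacy to bound the reach of $z$.**

Let $q=1+1/\phi_z$ and $b'=b_z-\phi_z(c-\delta)$. Take $j,j'\ge0$ with $j+j'\le n-1$. Let $j$ users report $(1,0)$, let $j'$ users report $(0,1)$, and let the rest report $(0,0)$. When one of the last group changes to $(1,1)$, privacy gives
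$$b_z+F(j+1)+G(j'+1)+c\le q\big(b_z+F(j)+G(j')\big)+\delta.$$
Since $(q-1)b'=(q-1)b_z-c+\delta$, this is equivalent to
$$b'+F(j+1)+G(j'+1)\le q\big(b'+F(j)+G(j')\big).$$
Set $E(j)=b'+F(j)+G(j)$ and $h(j)=E(j+1)-qE(j)$. Adding the same inequality with $j$ and $j'$ exchanged gives
$$h(j)+h(j')\le0\qquad\text{whenever } j+j'\le n-1.$$
In particular, $h(j)\le0$ for $j\le(n-1)/2$.

Now consider the telescoping sum
$$E(n)-q^nE(0)=\sum_{j=0}^{n-1}q^{n-1-j}h(j).$$
For $j<j'=n-1-j$, the terms with indices $j$ and $j'$ add up to
$$q^j\big(h(j)+h(j')\big)+(q^{j'}-q^j)h(j)\le0.$$
The middle term, if there is one, is also nonpositive. Thus $D\le(q^n-1)b'$. As $D\ge0$, we have $b'\ge0$. As $q^n\le e^{\nu_z}$, we conclude that $b'\ge D/(e^{\nu_z}-1)$.

On the other hand, $\rho_z=b_z+D+nc$ gives $\nu_zb'=(1+\nu_z)b_z+D-\rho_z+n\delta$. Combining the two,
$$\frac{\rho_z-n\delta}{1+\nu_z}-b_z\le\theta D,\qquad\text{where }\ \theta=\max_{x\in B}\frac{1-\nu_x/(e^{\nu_x}-1)}{1+\nu_x}.\tag{9}$$

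Clearly $\theta>0$. We claim that $\theta<1/4$. It suffices to show that $(3-\nu)(e^\nu-1)<4\nu$ for all $\nu>0$. Indeed,
$$(3-\nu)(e^\nu-1)=3\nu+\sum_{j\ge2}\frac{(3-j)\nu^j}{j!}\le\nu\Big(3+\frac\nu2-\frac{\nu^3}{24}\Big)\le\frac{11}3\nu,$$
since the expression in parentheses is largest at $\nu=2$.

**Step 4: Add these bounds along an ordering of the ballot.**

Fix $x\ne y$, and list $B$ in any order that starts with $x$ and ends with $y$. For each $z\notin\{x,y\}$, let $L$ be the set of its predecessors. Write $D_z(r)$ for the corresponding quantity $D$.

The vector $u_1$ for one candidate is the vector $u_0$ for the next, so the integrals in Lemma 2(i) telescope. By Lemma 1, $f_{[n]}(u)=\max_vu\cdot g(v)$ and $f_\emptyset(u)=\min_vu\cdot g(v)$. The sums for $S=[n]$ and $S=\emptyset$ are therefore
$$f_{[n]}(\mathbf 1_{B\setminus\{y\}})-f_{[n]}(\mathbf 1_x)=1-b_y-\rho_x,$$
$$f_\emptyset(\mathbf 1_{B\setminus\{y\}})-f_\emptyset(\mathbf 1_x)=1-\rho_y-b_x.$$
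Adding these and subtracting $2\sum_{z\ne x,y}b_z$ gives
$$\sum_{z\ne x,y}\int_0^1D_z(r)\,dr=d_x+d_y.$$
Since (9) holds for almost every $r$, we obtain
$$\sum_{z\ne x,y}\Big(\frac{\rho_z-n\delta}{1+\nu_z}-b_z\Big)\le\theta(d_x+d_y).\tag{10}$$

**Step 5: Sum over the pairs of endpoints.**

Each candidate belongs to $k-1$ unordered pairs and is absent from $(k-1)(k-2)/2$. Summing (10) over all pairs gives
$$(k-1)\sum_z\Big(\frac{\rho_z-n\delta}{1+\nu_z}-b_z\Big)\le\frac{2(k-1)}{k-2}\,\theta d\le4\theta d,$$
where we used $k\ge3$. The definition of $d$ says that $(k-1)\sum_zb_z=k-\sum_z\rho_z-d$. Hence
$$\sum_{z\in B}\Big(\rho_z+(k-1)\frac{\rho_z-n\delta}{1+\nu_z}\Big)\le k-(1-4\theta)d\le k.\tag{11}$$
For $\delta=0$ this is (2), and equality in (2) forces $d=0$.

From here on $\delta=0$, and $g$ is the original chooser, which need not be anonymous.

**Step 6: Show that $d=0$ forces the form (1).**

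We use the following published result [15], [16].

> **Hylland's theorem.** *Let $k\ge3$, and let $\mathcal U_0$ be the set of vectors with a unique maximizer, maximum $1$, and minimum $0$. Suppose that a truthful chooser on $\mathcal U_0$ returns $\mathbf 1_z$ whenever $z$ is everyone's favorite. Then it equals $\sum_ip_i\mathbf 1_{\operatorname{fav}(v_i)}$ for a fixed probability vector $p$.*

Let $\omega=1-\sum_zb_z$. If $\omega=0$, then $g$ is constant and has the form (1). Otherwise $\tilde g=(g-b)/\omega$ is a truthful chooser. Since $d_z=0$, it returns $\mathbf 1_z$ when everyone reports $\mathbf 1_z$.

Replace these reports, one at a time, by arbitrary vectors with unique maximizer $z$. At each replacement the user could have kept the lottery $\mathbf 1_z$, which she strictly prefers to every other lottery. So the lottery remains $\mathbf 1_z$. Hylland's theorem now gives weights $p$ for the restriction of $\tilde g$ to $\mathcal U_0$.

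The same formula holds at any tie-free profile $v$. To see this, let $\bar v_i\in\mathcal U_0$ be the positive affine normalization of $v_i$. Define another chooser on $\mathcal U_0$ by passing $v_i$ to $\tilde g$ whenever user $i$ reports $\bar v_i$, and passing all other reports unchanged. Hylland's theorem applies to it as well. It agrees with $\tilde g$ at profiles where no user $i$ reports $\bar v_i$. Since $k\ge3$, these profiles realize every list of favorites, so its weights are also $p$. Evaluating it at $\bar v$ gives the formula for $\tilde g(v)$.

Thus (1) holds at tie-free profiles, with $w_i=\omega p_i$. Start from such a profile in which nobody favors $z$, and let user $i$ change her report to $\mathbf 1_z$. Privacy gives
$$w_i\le b_z/\phi_z\qquad\text{for all } i \text{ and } z.\tag{12}$$

**Step 7: Complete part (a).**

Suppose that (2) is an equality. Then $d=0$, so $\sum_z\rho_z+(k-1)\sum_zb_z=k$. Comparing this with the equality in (11) gives
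$$\sum_z\frac{\rho_z}{1+\nu_z}=\sum_zb_z.$$
By Step 6 and (12), $\rho_z=b_z+\sum_iw_i\le(1+\nu_z)b_z$ for each $z$. Every inequality in (12) must therefore be tight. The weights have a common value $w$, and $b_z=\phi_zw$. The total mass is one, so $w=1/(n+\Phi)$ and $g=g^*$ at tie-free profiles.

**Step 8: Complete part (b).**

Let $p^x$ be the common value of $g(u,\dots,u)$ for vectors $u$ with unique maximizer $x$. By Lemma 1, $u\cdot p^x\ge u\cdot g(v)$ for all such $u$ and all profiles $v$. This inequality is linear in $u$, so it extends to every $u$ that is maximized at $x$.

For $z\ne x$, take $u=-\mathbf 1_z$. We obtain $p^x_z=b_z$. Lemma 1 also gives $p^x_x=\rho_x$, so $d_x=0$. This holds for every $x$, and Step 6 completes the proof. □

## Appendix C: Proof of Theorem 2(a)

**Step 1: Bound the reach of one candidate.**

Fix $z$ and take $L=\{x\in B:x<z\}$. In ballot order, $u_t=(1,\dots,1,t,0,\dots,0)$. This vector is single-peaked for $t\ge0$, its negative is single-peaked for $t\le1$, and $\mathbf 1_z$ is single-peaked. So the last assertion of Lemma 2 applies. Fix an $r$ for which (ii) holds.

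Let $v^j$ be the profile in which users $1,\dots,j$ report $u_r$ and the others report $\mathbf 1_z$. Then $g(v^0)_z=\rho_z$. The difference $g(v^{j-1})_z-g(v^j)_z$ is the effect of flipping $\beta_j$ from $0$ to $1$.

By Lemma 2(ii), this effect is unchanged when users $j+1,\dots,n$ are moved, one at a time, from $\mathbf 1_z$ to $-u_r$. Privacy at the resulting profile gives
$$g(v^{j-1})_z-g(v^j)_z\le\frac{g_{[j]}(u_r)_z}{\phi_z}.$$
Sum over $j$ and integrate over $r$. Writing $p_j(z)=\int_0^1g_{[j]}(u_r)_z\,dr$, we obtain
$$\phi_z\rho_z\le\phi_zp_n(z)+\sum_{j=1}^np_j(z).\tag{13}$$

**Step 2: Sum over the ballot.**

By Lemma 2(i),
$$p_j(z)=f_{[j]}(\mathbf 1_{\{x\le z\}})-f_{[j]}(\mathbf 1_{\{x<z\}}).$$
For each $j$, these nonnegative numbers sum over $z$ to $f_{[j]}(\mathbf 1_B)-f_{[j]}(0)=1$. Summing (13) over $z$ therefore gives
$$\sum_z\phi_z\rho_z\le\phi_{\max}+n.\qquad\square$$
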